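# The Approximation Threshold of Group-Aware Bipartite B-Matching with Budget Ceilings and Small Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-aware weighted bipartite B-matching with budget ceilings (GA-WBM-B) limits both the number of items that a user receives and the score that the user collects from each group. Chen et al. introduced the problem, showed it to be NP-hard, and obtained one third of the optimum greedily.

We determine how far their guarantee can be improved when each edge weight is at most a small fraction $\beta$ of its ceiling. For every sufficiently small fixed $\beta$, it is NP-hard to beat the ratio $1-\beta/4+O(\beta^{3/2}\sqrt{\log(1/\beta)})$, even with one group. Linear programming achieves $1-\beta/4$, so the coefficient $1/4$ is optimal unless P=NP. The previous hardness bound, inherited from budgeted allocation, was $1-\beta/16$. The same reduction gives a tight additive bound for unrestricted weights.

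**Keywords:** Bipartite Graphs, Matchings, Budgeted Allocation, Hardness of Approximation, Linear Programming

## 1. INTRODUCTION

The GA-WBM-B problem of Chen, Chester, Srinivasan, Wu and Thomo [3] matches users to items under degree constraints. The items are divided into groups, and a ceiling caps the weight that each user can collect from each group. For example, an advertiser may accept a limited number of keywords and keep a separate budget for each keyword category.

In such applications a single item is usually cheap, say at most a fraction $\beta$ of the ceiling. Indivisibility still has a cost. Suppose that two advertisers have ceilings of 100, have each collected 95, and compete for one item of weight 10. Dividing the item would fill both ceilings, but any matching leaves 5 out of 200 unspent. With $\beta=0.1$, this is a fraction $\beta/4$.

The example limits the natural linear program, but not algorithms in general. In a large instance, an algorithm could try to move light items from users who won a contested item to users who lost one. The known hardness bound of $1-\beta/16$ [1] leaves room for recovering three quarters of the loss.

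We show that, unless P=NP, only a vanishing part of it can be recovered as $\beta\to0$. The reason is the feature that distinguishes GA-WBM-B from ordinary budgeted allocation: one user can have both a ceiling and a degree constraint. Such a user can force a flow of light items to divide into two equal parts. A network of these users carries out a Walsh–Hadamard transform while using a vanishing share of the total budget.

Our contributions are as follows:

- We prove that, for every sufficiently small fixed $\beta$, beating $1-\beta/4+O(\beta^{3/2}\sqrt{\log(1/\beta)})$ is NP-hard (Section 3).
- For unrestricted weights, let $\Psi$ be the sum, over user-group pairs, of the largest edge weight of the pair. We prove that additive error $(1/4-\epsilon)\Psi$ is NP-hard to achieve for every fixed $\epsilon>0$ (Section 3).
- We extend a known rounding method to obtain ratio $1-\beta/4$ and additive error $\Psi/4$. Hence the constant $1/4$ is tight in both results (Section 4).

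## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 B-matchings with budget ceilings

**GA-WBM-B [3].** The input is a bipartite graph $G=((U,V),E,W)$ with positive edge weights, degree bounds $B:U\cup V\to\mathbb N$, a partition $\mathcal V$ of $V$, and positive ceilings $C(u,\mathcal V_i)$. A solution is a set $M\subseteq E$ with at most $B(x)$ edges at each vertex $x$. The *load* $\ell(u,\mathcal V_i)$ is the total weight of the edges of $M$ between $u$ and $\mathcal V_i$. The goal is to maximise the score
$$\sum_{u,\mathcal V_i}\min\{C(u,\mathcal V_i),\ \ell(u,\mathcal V_i)\}.$$

We write OPT for the best score and express approximation ratios as numbers at most 1. Let $\omega(u,\mathcal V_i)$ be the largest weight of an edge between $u$ and $\mathcal V_i$, or 0 if there is none, and let $\Psi=\sum_{u,\mathcal V_i}\omega(u,\mathcal V_i)$. An instance is *$\beta$-small* if $\omega(u,\mathcal V_i)\le\beta\, C(u,\mathcal V_i)$ for every pair.

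With one group we write $C(u)$ and $\ell(u)$, and we set $\mathrm{loss}(u)=\max\{0,C(u)-\ell(u)\}$. The score is then the sum of the ceilings minus the total loss.

### 2.2 Walsh vectors and Hadamard constraints

Let $K=2^r$ with $r\ge2$, and number coordinates $0,\dots,K-1$. The Sylvester–Hadamard matrices are
$$S_0=(1),\qquad S_t=\begin{pmatrix}S_{t-1}&S_{t-1}\\ S_{t-1}&-S_{t-1}\end{pmatrix}.$$

For $0\le t\le r$, divide the coordinates into consecutive *blocks* of length $2^t$. Let $\mathcal H_t$ be the set of vectors that vanish outside one such block and, on that block, equal a row of $S_t$ or of $-S_t$. Then $|\mathcal H_t|=2K$, and $\mathcal H_0$ consists of the signed unit vectors $\pm e_i$. For $t\ge1$, restricting $h\in\mathcal H_t$ to the two halves of its block gives
$$h=h'+h'',\qquad h',h''\in\mathcal H_{t-1}.$$

Our reduction starts from a list of tuples of Boolean literals. An assignment gives each tuple a *pattern*, with $+1$ for a true literal and $-1$ for a false one. A list is *$\eta$-uniform* if, under every assignment, the pattern of a uniformly chosen tuple is within total variation distance $\eta$ of the uniform distribution.

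THEOREM 1 (CHAN [2]; see [10, Theorem 18] for this form). *Fix $r\ge2$ and $\eta>0$. Given a list of $(K-1)$-tuples of literals, it is NP-hard to distinguish the following cases:*

- *some assignment makes at least a $1-\eta$ fraction of the patterns equal to rows of $S_r$ with coordinate 0 deleted;*
- *the list is $\eta$-uniform.*

The cited statement allows weights on the tuples. Rounding the weights and repeating tuples gives a list of polynomial length, with an arbitrarily small change in $\eta$.

We first restore the deleted coordinate. Below, dist denotes Hamming distance.

LEMMA 1. *Fix $r\ge2$. Given a list of $m$ $K$-tuples of literals, it is NP-hard to distinguish:*

- *YES: some assignment has patterns $\sigma_1,\dots,\sigma_m$ with $\sum_j\mathrm{dist}(\sigma_j,\mathcal H_r)\le2m$;*
- *NO: the list is $(1/K)$-uniform.*

PROOF. Apply Theorem 1 with $\eta=1/K$ and introduce one new variable. Replace every tuple by two copies, one with the new variable in position 0 and one with its negation there. In the first case, the average distance is at most $1+\eta K=2$. In the second, coordinate 0 is uniform and independent of the others, so the variation distance is unchanged. □

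Let $\Lambda$ be the least power of two with $\Lambda^2\ge6\ln K$. Call $\sigma\in\{\pm1\}^K$ *typical* if
$$|\langle h,\sigma\rangle|\le\Lambda2^{t/2}\quad\text{for all }0\le t\le r\text{ and }h\in\mathcal H_t.$$

LEMMA 2. *In the NO case, every assignment gives at most $2m/K$ tuples an atypical pattern.*

PROOF. The condition always holds for $t=0$. For uniform $\sigma$ and $h\in\mathcal H_t$, Hoeffding's inequality gives $\Pr[\langle h,\sigma\rangle>\Lambda2^{t/2}]\le e^{-\Lambda^2/2}\le K^{-3}$. Each $\mathcal H_t$ is closed under negation, so a uniform pattern is atypical with probability at most $2Kr/K^3\le1/K$. The variation distance adds at most $1/K$. □

## 3. TIGHT HARDNESS FOR GA-WBM-B

THEOREM 2. *The following hold even with one group and $B(v)=1$ for all $v\in V$.*

1. *There are constants $c,\beta_0>0$ such that, for every fixed $0<\beta\le\beta_0$, it is NP-hard to approximate $\beta$-small instances of GA-WBM-B within a ratio greater than*
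$$1-\frac\beta4+c\,\beta^{3/2}\sqrt{\ln(1/\beta)}.$$
2. *For every fixed $0<\epsilon\le1/4$, it is NP-hard to find a solution of GA-WBM-B with score at least $\mathrm{OPT}-(1/4-\epsilon)\Psi$.*

Throughout this section, let $\beta\le1/4$, $N=\lceil1/\beta\rceil$ and $\delta=1/(6N)$. Let $K$ be the least power of two with $K\ge N$.

### 3.1 The Coupler

A *junction* is a user whose degree bound equals its degree in $G$, so that only its ceiling matters.

For a positive integer $d$, a *coupler of size $d$* on an ordered triple $(x,y,z)$ of junctions consists of a new user $q$ and three pools of new items. Each item is adjacent to $q$ and to the junction of its pool, as in Table 1. We set
$$B(q)=8Nd,\qquad C(q)=44d.$$

| Pool of | Items | Weight to the junction | Weight to $q$ | Rest load |
|---|---|---|---|---|
| $x$ | $6Nd$ | $2\delta$ | $32\delta$ | $d$ |
| $y$ | $8Nd$ | $3\delta$ | $33\delta$ | $2d$ |
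| $z$ | $2Nd$ | $6\delta$ | $36\delta$ | $d$ |

*Table 1: A coupler of size $d$. The rest load is the weight that the junction obtains from half of its pool.*

In a solution, let $f_x,f_y,f_z$ be the weights that the three junctions obtain from their pools, minus their rest loads. The next lemma says that the coupler moves load in the proportion $1:-2:1$ for free, and that at suitable prices no use of it is profitable.

LEMMA 3. *A coupler of size $d$ has the following properties.*

1. *For each integer $\tau\in[-d,d]$, its items can be matched so that $\mathrm{loss}(q)=0$ and $(f_x,f_y,f_z)=(\tau,-2\tau,\tau)$. We call this the shift $\tau$.*
2. *If $p_x\in[0,1]$, $p_z\in[3/8,5/8]$ and $p_y=(p_x+p_z)/2$, then every solution satisfies*
$$p_xf_x+p_yf_y+p_zf_z\le\mathrm{loss}(q).$$

PROOF. Write the numbers of items that $q$ takes from the three pools as
$$3N(d-X),\qquad 2N(2d-Y),\qquad N(d-Z).$$
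Then $f_x\le X$, $f_y\le Y$ and $f_z\le Z$, with equality if the junctions take all remaining items.

Put $A=X+Y+Z$ and $T=3X+2Y+Z$. User $q$ takes $8Nd-NT$ items, so its degree constraint says $T\ge0$. Also,
$$C(q)-\ell(q)=16X+11Y+6Z=A+5T.$$

For the first property, take $(X,Y,Z)=(\tau,-2\tau,\tau)$. The three counts are integers between zero and the pool sizes, and $A=T=0$.

For the second, let $s=(3p_z-p_x)/2$ and $\lambda=(p_x-p_z)/2$. The assumptions give $1/16\le s\le15/16$ and $\lambda\le5/16\le5s$. Since the prices are non-negative,
$$p_xf_x+p_yf_y+p_zf_z\le p_xX+p_yY+p_zZ=sA+\lambda T\le s(A+5T)\le\mathrm{loss}(q).\quad\square$$

### 3.2 The Construction

Define the scales
$$D_t=4\min\{2^t,\ \Lambda2^{\lceil t/2\rceil}\}\quad(0\le t\le r),\qquad D=D_r.$$
These are powers of two, with $D_0=4$ and $D_t\in\{D_{t-1},2D_{t-1}\}$.

Take an instance from Lemma 1. Let $\Delta_\xi\ge1$ count the occurrences of variable $\xi$ with either sign, so that $\sum_\xi\Delta_\xi=Km$.

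**Variables.** For each $\xi$, create two *literal junctions*, one for $\xi$ and one for its negation. They share one *heavy item*, of weight $\Delta_\xi$ to each. Each also has $N-2$ private items of weight $\Delta_\xi$.

**Tuples.** Each tuple has its own network. Within it, $[e_i,1]$ denotes the junction of the tuple's $i$-th literal, and $[-e_i,1]$ denotes the junction of the opposite literal. The network has the following new junctions:

- a *ground* $g$;
- $[h,2]$ and $[h,4]$ for each $h\in\mathcal H_0$;
- $[h,2D_{t-1}]$ and $[h,D_t]$ for each $t\ge1$ and $h\in\mathcal H_t$. These are a single junction if $D_t=2D_{t-1}$.

It has three types of couplers:

- **(a)** for $h\in\mathcal H_0$ and $d\in\{1,2\}$, one of size $d$ on $([h,d],[h,2d],g)$;
- **(b)** for $t\ge1$, $h\in\mathcal H_t$ and $d=D_{t-1}$, one of size $d$ on $([h',d],[h,2d],[h'',d])$;
- **(c)** for $t\ge1$ with $D_t=D_{t-1}=d$ and for $h\in\mathcal H_t$, one of size $d$ on $([h,d],[h,2d],g)$.

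Finally, it has $6ND$ *selector items*. Each is adjacent, with weight $\delta$, to all the *top junctions* $[h,D]$ with $h\in\mathcal H_r$. Together they supply load $D$.

Type (b) couplers form the butterfly of the fast Walsh–Hadamard transform. Type (a) couplers bring the prices used below into the range of Lemma 3. Type (c) couplers slow the growth of the scales, which keeps the network's budget small.

**Ceilings.** Let $R(u)$ be the sum of the rest loads of junction $u$ over all its couplers. A literal junction of $\xi$ has $R(u)=\Delta_\xi$. We set
$$C(u)=\begin{cases}N\Delta_\xi&\text{if }u\text{ is a literal junction of }\xi,\\ R(u)+D-K&\text{if }u\text{ is a ground},\\ R(u)&\text{for every other junction.}\end{cases}$$

All items form one group and have degree bound 1. For fixed $\beta$, the construction takes polynomial time. Let $\Gamma$ be the sum of the ceilings of all users.

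LEMMA 4. *The instance is $\beta$-small. Moreover,*
$$2KmN\le\Gamma\le2Km\bigl(N+O(\Lambda\sqrt K)\bigr),\qquad\Psi\le2Km\bigl(1+O(r/N)\bigr),$$
*with absolute implied constants.*

PROOF. A literal junction has largest weight $\Delta_\xi$ and ceiling $N\Delta_\xi$. Every other junction has weights at most $1/N$ and ceiling at least 1. For a ground, this uses $R(g)\ge6K$, which comes from the type (a) couplers. The user inside a coupler has weights at most $6/N$ and ceiling at least 44. Thus the instance is $\beta$-small.

The literal ceilings sum to $2KmN$. A coupler of size $d$ contributes at most $48d$ to the remaining ceilings. The coupler sizes in one network sum to at most
$$2K\Bigl(3+2\sum_{t<r}D_t\Bigr)=O(K\Lambda\sqrt K),$$
because $D_t\le4\sqrt2\,\Lambda2^{t/2}$. Each ground adds at most $D\le4K$ more. This proves the bounds on $\Gamma$.

The literal junctions contribute $2Km$ to $\Psi$. Each network has $O(Kr)$ other users, and each contributes at most $6/N$. □

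### 3.3 From Assignments to Matchings

LEMMA 5. *In the YES case, $\mathrm{OPT}\ge\Gamma-2m$.*

PROOF. Take the assignment of Lemma 1. Give all private items to their owners, and give each heavy item to the junction of the false literal.

For tuple $j$, choose $h^j\in\mathcal H_r$ nearest to $\sigma_j$ and give all selector items to $[h^j,D]$. Call $h\in\mathcal H_t$ *active* if it is the restriction of $h^j$ to a block of length $2^t$. For couplers indexed by an active $h$, use shift $+d$ in types (a) and (b), and shift $-d$ in type (c). Use shift 0 in all other couplers. By Lemma 3, no user inside a coupler has a loss.

We now track loads relative to the rest loads. Junctions of inactive vectors are unaffected. For an active $h\in\mathcal H_t$, junction $[h,D_t]$ receives $D_t$. This comes from the selector if $t=r$, and otherwise from the type (b) coupler of the active vector that has $h$ as a half. There are three cases.

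- If $t\ge1$ and $D_t=2D_{t-1}$, the type (b) coupler of $h$ removes this amount.
- If $t\ge1$ and $D_t=D_{t-1}=d$, the type (c) coupler removes it and delivers $2d$ to $[h,2d]$. The type (b) coupler removes that $2d$.
- If $t=0$, one type (a) coupler removes 4 from $[h,4]$ and delivers 2 to $[h,2]$. The other removes that 2 and delivers 1 to $[h,1]$.

Hence every junction $[h,d]$ with $d\ge2$ meets its ceiling exactly, and the literal junctions receive $K$ in total from this network. The three changes made by a shift sum to zero, while the selector supplies $D$. The net change at the ground is therefore $D-K$, so it too meets its ceiling.

A false literal junction of $\xi$ has load at least $\Delta_\xi+\Delta_\xi+(N-2)\Delta_\xi$, so it has no loss. A true one needs $\Delta_\xi$ beyond its rest load and private items. It receives 1 for each occurrence of $\xi$ at which $h^j$ and $\sigma_j$ agree. The total loss is thus $\sum_j\mathrm{dist}(\sigma_j,h^j)\le2m$. □

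### 3.4 From Matchings to Assignments

LEMMA 6. *In the NO case, $\mathrm{OPT}\le\Gamma-\frac m2\bigl(K-\Lambda\sqrt K-4\bigr)$.*

PROOF. Fix any solution. For each variable, declare true one literal whose junction does not hold the heavy item. Let $\sigma_1,\dots,\sigma_m$ be the resulting patterns.

We give each junction a price $p(u)\in[0,1]$. True literal junctions have price 1, false ones have price 0, and grounds have price $1/2$.

*Typical tuples.* If $\sigma_j$ is typical, set
$$p([h,d])=\frac12+\frac{\langle h,\sigma_j\rangle}{2d}$$
in network $j$. For $d=1$ this agrees with the literal prices. For $d=2$ it gives $1/4$ or $3/4$. Every other junction $[h,d]$ with $h\in\mathcal H_t$ has $d\ge D_t$, and
$$|\langle h,\sigma_j\rangle|\le\min\{2^t,\Lambda2^{t/2}\}\le D_t/4.$$
Its price therefore lies in $[3/8,5/8]$. In particular, the third junction of every coupler has its price in this interval. By linearity, the second price is the average of the first and third. Lemma 3 now gives, for every coupler in this network,
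$$p(x)f_x+p(y)f_y+p(z)f_z\le\mathrm{loss}(q).\tag{1}$$

*Atypical tuples.* If $\sigma_j$ is atypical, give price $1/2$ to all non-literal junctions of network $j$. Lemma 3, applied with all three prices equal to $1/2$, gives (1) for every coupler except the $2K$ couplers of size 1. In each of those, $|p(x)-1/2|=1/2$ and $|f_x|\le1$, so (1) fails by at most $1/2$.

By Lemma 2, the total failure of (1) over all networks is at most $K\cdot2m/K=2m$.

*Summation.* Let $o(u)$ be the load of junction $u$ from items outside the couplers. Then $\ell(u)$ equals $R(u)+o(u)$ plus the sum of $f_u$ over the couplers of $u$. Every junction satisfies $\mathrm{loss}(u)\ge p(u)(C(u)-\ell(u))$. Adding these inequalities to those for the couplers cancels the terms $p(u)f_u$ and gives
$$\text{total loss}\ \ge\sum_{\text{junctions }u}p(u)\bigl(C(u)-R(u)-o(u)\bigr)-2m.\tag{2}$$

Only three kinds of junction contribute to this sum.

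- A true literal junction of $\xi$ lacks the heavy item, so it contributes at least $\Delta_\xi$. Together they contribute at least $Km$.
- Each ground contributes $(D-K)/2$.
- The top junctions of one network share selector load at most $D$. Whether or not the tuple is typical, their prices are at most $1/2+\Lambda\sqrt K/(2D)$. Together they contribute at least $-D/2-\Lambda\sqrt K/2$.

Hence the right side of (2) is at least
$$m\Bigl(K+\frac{D-K}2-\frac D2-\frac{\Lambda\sqrt K}2-2\Bigr)=\frac m2\bigl(K-\Lambda\sqrt K-4\bigr).\quad\square$$

### 3.5 The Gap

PROOF OF THEOREM 2. Put $\theta=\sqrt{\beta\ln(1/\beta)}$. We have $1/\beta\le N<1/\beta+1$, $N\le K<2N$ and $\Lambda=O(\sqrt{\ln(1/\beta)})$. The bounds of Lemmas 5 and 6 differ by
$$\gamma=\frac m2\bigl(K-\Lambda\sqrt K-8\bigr)=\frac{Km}2\bigl(1-O(\theta)\bigr),$$
which is positive for sufficiently small $\beta$. Lemma 4 gives
$$\Gamma\le\frac{2Km}\beta\bigl(1+O(\theta)\bigr),\qquad\Psi\le2Km\bigl(1+O(\theta)\bigr).$$

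The ratio of the NO bound to the YES bound is
$$1-\frac{\gamma}{\Gamma-2m}\le1-\frac\gamma\Gamma\le1-\frac\beta4+O(\beta\theta).$$
An algorithm with a greater ratio would distinguish the cases of Lemma 1. This proves the first statement.

For the second, observe that $\gamma/\Psi\ge1/4-O(\theta)$. Given $\epsilon$, fix $\beta$ small enough that $(1/4-\epsilon)\Psi<\gamma$. An algorithm with this additive error would again distinguish the two cases. □

## 4. A ROUNDING ALGORITHM FOR GA-WBM-B

We now show that the constant $1/4$ in Theorem 2 cannot be increased unless P=NP. The algorithm adapts the rounding of Shmoys and Tardos [12], which Kalaitzis et al. [8] analysed for budgeted allocation. The only additional observation is that groups and degree constraints preserve total unimodularity.

THEOREM 3. *A deterministic polynomial-time algorithm for GA-WBM-B obtains score at least $\mathrm{OPT}-\Psi/4$. On $\beta$-small instances, its score is also at least $(1-\beta/4)\mathrm{OPT}$.*

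PROOF. Maximise $\sum_eW(e)x_e$ over $x\in[0,1]^E$, subject to the degree constraints and to each fractional load being at most its ceiling. The value is at least OPT, since we may take an optimal matching and scale down the edges of each overfull pair. Let $x$ be an optimal point.

For each user-group pair, order its edges by weight, $w_1\ge\dots\ge w_n$, and let $P_i$ consist of the first $i$. Let $Q$ be the polytope of all $y\in[0,1]^E$ that satisfy the degree constraints and, for every such prefix,
$$\lfloor x(P_i)\rfloor\le y(P_i)\le\lceil x(P_i)\rceil.$$

The prefixes and the edge sets at users form one laminar family. The edge sets at items form another. The incidence matrix of a union of two laminar families is totally unimodular [11, Theorem 41.11], so $Q$ is integral. Since $x\in Q$, we can write $x$ in polynomial time as a convex combination of polynomially many vertices of $Q$ [4, Theorem 6.5.11]. We return the best of these.

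For the analysis, draw $y$ from this combination. Fix a pair with at least one edge, ceiling $C$, largest weight $\omega=w_1$, and fractional load $\mu\le C$. With $w_{n+1}=0$, its load is
$$L=\sum_i(w_i-w_{i+1})\,y(P_i).$$
Thus $\mathbb E L=\mu$ and $a\le L\le a+\omega$, where $a=\sum_i(w_i-w_{i+1})\lfloor x(P_i)\rfloor\ge0$.

If $a+\omega\le C$, no weight is lost to the ceiling. Otherwise $a\le\mu\le C<a+\omega$, and convexity gives
$$\mathbb E\max\{0,L-C\}\le\frac{(\mu-a)(a+\omega-C)}\omega\le\frac\mu C\cdot\frac{(C-a)(a+\omega-C)}\omega\le\frac{\mu\omega}{4C}.$$
The last expression is at most $\omega/4$. On a $\beta$-small instance it is also at most $\beta\mu/4$. Summing over pairs proves both guarantees. □

## 5. RELATED WORK

Chen et al. [3] defined GA-WBM-B and derived its NP-hardness from maximum budgeted allocation (MBA), the case with one group, unit item capacities and no degree constraints on users. Their ratio of $1/3$ improves to $1/2-\epsilon$ by the local search of Lee, Sviridenko and Vondrák [9] for submodular maximisation over two matroids.

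For MBA, Chakrabarty and Goel [1] and Srinivasan [13] obtained ratio $3/4$, and $1-\beta/4$ on $\beta$-small instances. Kalaitzis [7] improved $3/4$ by a small constant. The closest lower bounds to ours are those of Chakrabarty and Goel: $15/16$ in general and $1-\beta/16$ for $\beta$-small instances. Viswanathan [14] strengthened the former to $227/243$ under the Unique Games Conjecture. Theorem 2 raises the coefficient $1/16$ to $1/4$ for GA-WBM-B as $\beta\to0$. Its proof needs degree constraints on users, so it makes no claim about MBA itself.

Several ingredients of the reduction have earlier sources. Encoding a variable by a heavy item shared between two users follows [1]. Håstad et al. [5] and Martinsson [10] built gadgets on Chan's theorem for linear equations in two variables. Itai [6] expressed linear systems through flows with equality constraints between arcs. What is new here is the coupler, which obtains a fixed flow ratio from a ceiling and a degree bound, and the rescaled butterfly, which keeps the cost of enforcing these ratios to a lower-order term.

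## 6. CONCLUSIONS

Unless P=NP, the best polynomial-time ratio for $\beta$-small GA-WBM-B is $1-(1/4+o(1))\beta$ as $\beta\to0$. Under the same assumption, $1/4$ is the least constant $\kappa$ for which additive error $\kappa\Psi$ is achievable on all instances. Rounding the natural linear program attains both bounds.

The constants in our error term are large, and we do not improve the known multiplicative hardness at $\beta=1$. The exact threshold for a fixed $\beta$ remains open, as does the question of whether the exponent $3/2$ in the error term is optimal.
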